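\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}

\begin{document}
\title{A Short Proof that Gated-GIN Generalizes GIN and GG-NN}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, elementary proof of the result of Errica, Bacciu and Micheli that Gated-GIN is strictly more general than the Graph Isomorphism Network and the Gated Graph Neural Network. One construction covers both networks and reproduces their states exactly, with no countability assumption. We then show that it also covers networks with typed edges.
\end{abstract}

\section{Introduction}

Graph Neural Networks (GNNs) \cite{nn4g,scarselli} represent each node of a graph by a state, which is repeatedly combined with the states of its neighbors. A natural way to compare two such architectures is to ask whether one can reproduce the states of the other. Errica, Bacciu and Micheli \cite{ebm} asked this question for their model, Gated-GIN. Their main result (Theorems 1 and 2 and Corollary 1 of \cite{ebm}) is that it can match, layer by layer, both the Graph Isomorphism Network (GIN) \cite{gin} and the Gated Graph Neural Network (GG-NN) \cite{ggnn}, and that its class of functions is strictly larger.

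In this work, we derive that result from one observation. In both target networks, the next state of a node depends only on its current state $h$ and on the sum $s$ of the neighboring states. On a given graph only finitely many pairs $(h,s)$ occur, so the single vector $\lambda h+s$ determines the pair for all but finitely many $\lambda$. Gated-GIN computes this vector when its gates are constant, and its perceptron can then look up the required output. We first turn this into a proof; then, we discuss how the parameters depend on the graph, and how to handle edge types.

\section{Related Works}

The only earlier proof we know of is that of \cite{ebm}, which treats the two networks separately. For GIN, it sends the gate biases to infinity. This argument is brief, but it gives equality only in the limit. For GG-NN, it invokes universal approximation and Lemma 5 of \cite{gin}, by which a function of bounded-size multisets over a countable set has the form $\phi(\sum_x f(x))$. To carry out that route, one must also fit the recoding $f$ into a network whose states are already prescribed, separate the central node from its neighbors, and control the error across layers, although the lemma asserts no continuity. Our proof saturates no gate, encodes no multiset, and has no error to control.

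Its ingredients are known. Setting the edge states to $\one$ comes from \cite{ebm}. Separating a node from its neighbors by a suitable scalar weight is the idea of Corollary 6 of \cite{gin}, which recodes the features first; we apply it to the states themselves. Exact fitting of finitely many points by a perceptron is classical \cite{pinkus} and has been used for GNNs before, for instance in \cite{yehudai}; we recall the triangular argument found in \cite{zhang}. Finally, Section~\ref{sec:types} gives each edge type a scalar weight, as in \cite{barcelo}, and takes these weights to be powers of one number, as in \cite{huang}.

\section{Model}

We fix the notation, and then recall Gated-GIN and the two target networks.

\paragraph{Notation}
A graph $g$ has a finite node set $\mathcal{V}_g$ and a set $\mathcal{E}_g$ of directed edges; an undirected edge counts in both directions. Nodes carry feature vectors $x_v$, edges carry attribute vectors $a_{uv}$, and $\mathcal{N}(v)=\{u:(u,v)\in\mathcal{E}_g\}$. Networks have an input layer $0$ and layers $1,\dots,K$, with $K\ge1$ and states in $\R^d$. We write $\odot$ for the entrywise product, $[\cdot,\cdot]$ for concatenation, and $\one$ for the all-ones vector. A multilayer perceptron (MLP) has an affine output layer and unrestricted width, as the use of universal approximation in \cite{ebm} also requires. One hidden layer will suffice.

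\subsection{Definition}

We mark the states of Gated-GIN with a hat. Each $\phi$ below is an MLP.

\paragraph{Node convolution}
Starting from $\hat h^0_v=\phi^0_V(x_v)$, layer $k$ computes
\begin{align*}
m^k_v&=\sum_{u\in\mathcal{N}(v)}\hat h^{k-1}_u\odot \hat h^{k-1}_{uv},\\
\hat h^k_v&=(\one-z^k_v)\odot \hat h^{k-1}_v+z^k_v\odot\phi^k_V\big((1+\epsilon^k_V)\,\hat h^{k-1}_v\odot r^k_v+m^k_v\big).
\end{align*}
Here $\epsilon^k_V\in\R$ is a parameter. Each of the gates $z^k_v,r^k_v$ is the logistic sigmoid $\sigma$ applied to a learnable affine function of $[(1+\epsilon^k_V)\hat h^{k-1}_v,m^k_v]$.

\paragraph{Edge convolution}
Starting from $\hat h^0_{uv}=\phi^0_E(a_{uv})$, layer $k$ computes
\[
\hat h^k_{uv}=(\one-z^k_{uv})\odot \hat h^{k-1}_{uv}+z^k_{uv}\odot\phi^k_E\big([\hat h^{k-1}_{uv}\odot r^k_{uv},\hat h^{k-1}_u,\hat h^{k-1}_v]\big),
\]
where the gates are obtained in the same way from $[\hat h^{k-1}_{uv},\hat h^{k-1}_u,\hat h^{k-1}_v]$.

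\paragraph{Target networks}
We call \textit{sum network} any recursion
\begin{equation}\label{eq:sum}
h^0_v=F_0(x_v),\qquad h^k_v=F_k(h^{k-1}_v,s^{k-1}_v),\qquad s^k_v=\sum_{u\in\mathcal{N}(v)}h^k_u,
\end{equation}
where $F_0,\dots,F_K$ are arbitrary maps into $\R^d$. GIN is the case
\[
F_k(h,s)=\mathrm{MLP}^k\big((1+\epsilon^k)h+s\big).
\]
GG-NN is the case $F_0(x)=[x,\zero]$ and $F_k(h,s)=\mathrm{GRU}(h,As+b)$, a gated recurrent unit with state $h$ and input $As+b$. This is GG-NN in the setting of \cite{ebm}, where it aggregates over $\mathcal{N}(v)$ and ignores edge attributes. The edge types and directions of \cite{ggnn} are treated in Section~\ref{sec:types}.

\section{Theoretical Analysis}

Theorems 1 and 2 of \cite{ebm} fix a graph, a node $v$, and a GIN or a GG-NN, with features from a countable set. They assert that some Gated-GIN of the same depth and state dimension satisfies $\|h^k_v-\hat h^k_v\|<\delta$ for every layer $k$ and every $\delta>0$. We prove equality, at all nodes at once. The only fact we need about MLPs is the following.

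\begin{lemma}\label{lem:fit}
Every map from a finite subset of $\R^p$ to $\R^d$ is the restriction of an MLP, whose hidden units may be taken to be ReLUs or logistic sigmoids.
\end{lemma}
\begin{proof}
Let the map be $q_i\mapsto y_i$, $1\le i\le n$, and let $\rho$ be the activation. Choose $w$ orthogonal to no difference $q_i-q_j$ with $i\ne j$. The numbers $t_i=w\cdot q_i$ are distinct, so after reordering we can choose $b_1<t_1<b_2<\dots<b_n<t_n$. Consider the matrix with entries $\rho(c(t_i-b_j))$, $c>0$. For ReLU it is triangular with positive diagonal, and for the sigmoid it tends to such a matrix as $c\to\infty$. Hence it is invertible for some $c$, and we can solve $\sum_j\rho(c(w\cdot q_i-b_j))\,\alpha_j=y_i$ for the output weights $\alpha_j\in\R^d$.
\end{proof}

Other activations serve equally well: for any continuous non-polynomial activation, $n$ hidden units can fit arbitrary real values at $n$ distinct points \cite[Theorem 5.1]{pinkus}, and this applies to each output coordinate.

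\begin{theorem}\label{th:main}
For every graph $g$ and every sum network with $K$ layers, in particular every GIN and every GG-NN, there is a Gated-GIN with $K$ layers such that $\hat h^k_v=h^k_v$ for all $v\in\mathcal{V}_g$ and $0\le k\le K$.
\end{theorem}
\begin{proof}
Set the weights and biases of all gates to zero, so that every gate equals $\frac12\one$. Let $\phi^k_E$ be the constant $\one$ for all $k\ge0$, so that every edge state equals $\one$. With $\epsilon^k_V=2\lambda-1$, the node convolution becomes
\begin{equation}\label{eq:half}
\hat h^k_v=\tfrac12\hat h^{k-1}_v+\tfrac12\phi^k_V\Big(\lambda\hat h^{k-1}_v+\sum_{u\in\mathcal{N}(v)}\hat h^{k-1}_u\Big).
\end{equation}
Let $P=\{(h^k_v,s^k_v):v\in\mathcal{V}_g,\ 0\le k<K\}$ be the finite set of pairs met by the target network. For distinct $(h,s),(h',s')\in P$, the equation $\lambda(h-h')=s'-s$ has at most one solution $\lambda$. We can therefore fix $\lambda\in\R$ such that $(h,s)\mapsto\lambda h+s$ is injective on $P$. Lemma~\ref{lem:fit} now gives MLPs with $\phi^0_V(x_v)=F_0(x_v)$ for all $v$ and, for $1\le k\le K$,
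\begin{equation}\label{eq:table}
\phi^k_V(\lambda h+s)=2F_k(h,s)-h\qquad\text{for all }(h,s)\in P.
\end{equation}
The two networks agree at layer $0$. If they agree at layer $k-1$, then \eqref{eq:half} and \eqref{eq:table} give
\[
\hat h^k_v=\tfrac12h^{k-1}_v+\tfrac12\big(2h^k_v-h^{k-1}_v\big)=h^k_v.\qedhere
\]
\end{proof}

The construction respects weight sharing. The gates, $\epsilon^k_V$ and $\phi^k_E$ are the same for all $k\ge1$, and if the target shares its weights across layers, then one MLP satisfies \eqref{eq:table} for all $k\ge1$. The choice of $\sigma$ is also immaterial: if the gates are held at any value $\gamma\ne0$, take $\epsilon^k_V=\lambda/\gamma-1$ and fit the values $h+(F_k(h,s)-h)/\gamma$.

We turn to the classes of functions. A network computes the function $(g,v)\mapsto h^K_v$. In keeping with the graph-by-graph statements of \cite{ebm}, approximation is understood pointwise: the class of an architecture consists of the functions that its $K$-layer networks approximate arbitrarily well on every finite set of graphs. Edge attributes are assumed to take at least two values $a\ne a'$.

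\begin{corollary}\label{cor:strict}
The classes of GIN and of GG-NN are proper subsets of the class of Gated-GIN.
\end{corollary}
\begin{proof}
For the inclusions, apply Theorem~\ref{th:main} to the disjoint union of a finite set of graphs.

For strictness, let $g$ and $g'$ each consist of one undirected edge, and let them differ only in its attribute, $a$ or $a'$. Every sum network takes the same values on $g$ and $g'$, and hence so does every function that sum networks approximate. Now take a Gated-GIN with gates $\frac12\one$, $\epsilon^k_V=-1$ and $\phi^0_V\equiv\one$. By Lemma~\ref{lem:fit}, choose MLPs with
\[
\phi^0_E(a)=\psi(\zero)=\zero,\qquad \phi^0_E(a')=\psi(\tfrac12\one)=\psi(\one)=\one,
\]
and put $\phi^k_V=\psi$ and $\phi^k_E([e,h,h'])=\psi(e)$ for $k\ge1$. On $g'$, all node and edge states stay at $\one$. On $g$, the edge states stay at $\zero$, so $\hat h^K_v=2^{-K}\one\ne\one$.
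\end{proof}

This completes the proof of the main result of \cite{ebm}. The next two subsections concern its scope.

\subsection{On the dependence on the graph}

As in the statements of \cite{ebm}, our parameters are chosen after the graph. The MLPs built in Lemma~\ref{lem:fit} have at most $K|\mathcal{V}_g|$ hidden units each, whereas the limit argument of \cite{ebm} for GIN keeps the MLPs of the target and yields one sequence of networks that converges on every graph. Under the countability assumption of \cite{ebm}, Theorem~\ref{th:main} also yields such a sequence, for both targets. Indeed, if we disregard edge attributes, there are countably many graphs up to isomorphism. Let the $n$-th network be exact on the disjoint union of the first $n$ of them. On each graph, this sequence is eventually exact.

On the other hand, one cannot ask for a single network that is exact on all graphs. Take $d=1$ and the GIN with $h^0_v=x_v$ and $h^1_v=\max(s^0_v,0)$. Suppose that a Gated-GIN matches it on all graphs made of one directed edge $(u,v)$ with a fixed attribute and rational features. By continuity, it does so for all real features. The edge state $e=\hat h^0_{uv}$ is nonzero, because $h^1_v$ depends on $x_u$. Setting $x_v=0$ gives $z^1_v\,\phi^1_V(e\,x_u)=\max(x_u,0)$, so $\phi^1_V\ge0$ on $\R$. But then $x_v=1$ and $x_u=0$ give $\hat h^1_v\ge1-z^1_v>0=h^1_v$, a contradiction.

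\subsection{On edge types and directions}\label{sec:types}

The same proof applies to targets that read edge attributes. Let $a_1,\dots,a_m$ be the distinct edge attributes of $g$. For $1\le j\le m$, let $s^k_{v,j}$ be the sum of $h^k_u$ over the $u\in\mathcal{N}(v)$ with $a_{uv}=a_j$, and put $s^k_{v,0}=h^k_v$.

\begin{theorem}\label{th:types}
Theorem~\ref{th:main} remains true if the update in \eqref{eq:sum} is replaced by $h^k_v=F_k(s^{k-1}_{v,0},\dots,s^{k-1}_{v,m})$, with $F_k$ arbitrary.
\end{theorem}
\begin{proof}
The target meets finitely many tuples $(s_0,\dots,s_m)$. Two distinct tuples have the same value of $s_0+ts_1+\dots+t^ms_m$ for at most $m$ real numbers $t$, so we can fix $t$ for which this value determines the tuple. Set all gates to $\frac12\one$ and $\epsilon^k_V=1$. By Lemma~\ref{lem:fit}, choose MLPs with $\phi^0_E(a_j)=\psi(\frac12t^j\one)=t^j\one$ for $1\le j\le m$, and put $\phi^k_E([e,h,h'])=\psi(e)$ for $k\ge1$. An edge with attribute $a_j$ then keeps the state $t^j\one$ at all layers. If the two networks agree at layer $k-1$, the argument of $\phi^k_V$ at $v$ is therefore $\sum_{j=0}^m t^js^{k-1}_{v,j}$. Fit $\phi^0_V(x_v)=F_0(x_v)$ and
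\[
\phi^k_V\Big(\sum_{j=0}^m t^js_j\Big)=2F_k(s_0,\dots,s_m)-s_0
\]
on the tuples that occur. The induction is that of Theorem~\ref{th:main}.
\end{proof}

The GG-NN of \cite{ggnn} has one matrix for each edge type and direction, and it also sends messages against the edges. Gated-GIN reads only incoming edges, so any missing reverse edges must be added to its input. Having done so, label each edge $(u,v)$ by the original types of $(u,v)$ and $(v,u)$, with a blank for an absent edge. The input of the recurrent unit at $v$ is then an affine function of the sums $s^{k-1}_{v,j}$, and Theorem~\ref{th:types} applies.

\section{Conclusions}

We have shown that Gated-GIN reproduces GIN and GG-NN for the same elementary reason: on a given graph, one linear combination identifies a state together with its neighbor sum, and an MLP can fit any finite table. The simulation is exact, it preserves depth, state dimension and weight sharing, and it extends to typed edges. Since the gates stay constant throughout, the result does not rely on learned gating. The MLPs of the construction grow with the graph, and we leave open how far learned gates can reduce their size when the target is a GG-NN.

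\end{document}
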